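# Exact Conditions for Geometric Ergodicity, and for Positive Recurrence at Equal Arrival Rates, in the SDAR Model of Single Cell WLANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The State Dependent Attempt Rate (SDAR) model of Panda and Kumar represents a single cell IEEE 802.11 WLAN by $M$ coupled queues with Poisson arrivals and infinite buffers. They proved that the queue length chain is positive recurrent when the total arrival rate is below the smallest of the saturation throughputs of $1,\dots,M$ nodes. We replace this condition by a test that is *necessary and sufficient* for geometric ergodicity, for all positive arrival rates and all attempt probabilities in $(0,1)$. The test consists of $M$ inequalities involving stationary distributions of smaller systems, and it needs no monotonicity assumption. It also decides positive recurrence, and gives all throughputs in overload, unless it fails with equality at an arrival rate shared by two nodes. For equal arrival rates we settle that case too, assuming that a collision lasts no longer than a success. We give a closed form criterion for positive recurrence when the load is *exactly* the saturation throughput. With three or more nodes, the criterion can hold.

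## 1. Introduction

In a single cell IEEE 802.11 WLAN, all nodes hear one another and contend for one channel. The throughput of such a cell is usually computed for *saturated* nodes, whose queues never empty. When queues can empty, the service that a node receives depends on the other queues. The relation between saturation throughput and sustainable load then becomes a stability question for coupled queues.

Panda and Kumar [1] studied this question under the SDAR approximation of [2]. In that model, each of $n$ non-empty nodes attempts with a probability $\beta_n$. Let $\Theta_{sat,n}$ be the aggregate throughput of $n$ saturated nodes. Theorem 3.1 of [1] states that $M$ queues with Poisson arrival rates $\lambda_i>0$ are positive recurrent if

$$\sum_{i=1}^M\lambda_i<\min_{1\le n\le M}\Theta_{sat,n}.\tag{1}$$

Condition (1) ignores how the load is divided among the nodes, and it is not necessary. This paper gives exact conditions for the same Markov chain.

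### 1.1 Literature Survey

Rao and Ephremides [3] bounded the stability region of buffered slotted ALOHA by comparing it with systems in which some nodes are saturated. Szpankowski [4] refined this method into a recursive characterization. Luo and Ephremides [5] showed that ALOHA queues can be ranked by the order in which they lose stability.

The closest general result is due to Borst, Jonckheere and Leskelä [6]. For multiclass birth and death processes, they characterize the stability region up to its boundary. They assume that each service rate is decreasing in the other queue lengths and has uniform limits at infinity. Cano and Malone [7] use results of [6] to study random access slightly above the saturation throughput. The instability criterion of Popineau and Shneer [8] also assumes monotone service rates. Bordenave, McDonald and Proutiere [9] give explicit regions for non-adaptive ALOHA and CSMA that become exact as the number of nodes grows.

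The SDAR chain is not a birth and death process, because the random slot length couples the arrivals to the contention. It also need not be monotone. For some attempt probabilities, reducing an arrival rate destroys stability (Remarks 3.2).

At equal arrival rates and a load of exactly $\Theta_{sat,M}$, the chain has zero drift inside the orthant. Fayolle, Malyshev and Menshikov [10] showed that zero drift walks in the quarter plane can be positive recurrent, and gave criteria for this. Baker, Hambly and Jettkant [11] study Brownian particles with a similar boundary interaction in any dimension, and determine when the system breaks down in finite time. We know of no explicit criterion for positive recurrence of three or more random access queues at this load.

### 1.2 Preview of Contributions

- We give a necessary and sufficient condition for geometric ergodicity, for arbitrary $\lambda_i>0$ and $\beta_n\in(0,1)$. Except at a *critical tie* (Definition 3.1), it is also necessary for positive recurrence, and it determines the throughputs of an unstable cell (Theorem 3.1).
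- We derive explicit linear conditions, of which (1) is a special case (Corollary 3.1).
- For equal arrival rates, with collisions no longer than successes, we decide positive recurrence in closed form at every load and for every $M\ge2$ (Theorem 4.1).

The recursive form of the test comes from [4, 6], and the idea of ranking the nodes from [5]. For monotone systems and away from the boundary, the test is what their comparison method leads one to expect. Our proof uses no stochastic comparison. It combines the induced chains of Malyshev and Menshikov (see [12]) with an averaging argument over invariant measures, of the kind used in stochastic persistence [13]. The use of quadratic Lyapunov functions at zero drift follows [10].

### 1.3 Outline of the Paper

Section 2 states the model. Section 3 treats arbitrary arrival rates, and Section 4 treats equal rates. Section 5 concludes. The proofs are in the appendices.

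## 2. Network Model and Assumptions

We use the model of [1], with $M\ge2$ nodes.

- Buffers are infinite. Packets arrive in independent Poisson processes, and the nodes are labelled so that $\lambda_1\ge\dots\ge\lambda_M>0$.
- If $n$ nodes are non-empty when a channel slot begins, each of them attempts independently with probability $\beta_n$. In [1], the $\beta_n$ come from a saturation analysis. Here they are arbitrary numbers in $(0,1)$.
- A slot with no attempt lasts $\sigma>0$. A slot with one attempt lasts $L_{succ}=\sigma+T_s$, and the transmitted packet leaves. A slot with several attempts lasts $\sigma+T_c$, and no packet leaves. Here $T_s,T_c\ge0$.

Let $T(t)$ be the time at which slot $t$ ends, and let $Q(t)\in\mathbb N^M$ be the vector of queue lengths at that time. Then $Q(t)=Q(t-1)+\xi(t)$, where $\xi_i(t)$ counts arrivals minus departures at Node $i$ in slot $t$. The law of $\xi$ depends only on which queues are non-empty, and it has all exponential moments.

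With $n$ non-empty nodes, let $\ell_n$ be the mean slot length. Let $u_n=\beta_n(1-\beta_n)^{n-1}$ be the success probability of a given non-empty node, and set $u_0=0$. For $n\ge1$, put

$$\Theta_{sat,n}=\frac{nu_n}{\ell_n},\qquad b_n=\frac{\ell_n}{u_n}=\frac n{\Theta_{sat,n}}.$$

If $N(x)$ is the number of non-zero coordinates of $x$, the mean of $\xi_i$ in state $x$ is

$$d_i(x)=\lambda_i\ell_{N(x)}-u_{N(x)}\mathbf 1_{\{x_i>0\}}.\tag{2}$$

We write $P$ for the transition kernel, $\mu(f)=\int f\,d\mu$, and $[m]=\{1,\dots,m\}$, with $[0]=\emptyset$. A chain is *geometrically ergodic* if its law converges geometrically fast in total variation to a stationary distribution, from every initial state.

## 3. A Stability Test for Arbitrary Arrival Rates

### 3.1 Partially Saturated Cells

We represent a saturated node by the queue length $\infty$, with $\infty+j=\infty$ for every integer $j$. This extends $P$ to $\bar{\mathbb N}^M$, where $\bar{\mathbb N}=\mathbb N\cup\{\infty\}$. For $S\subseteq[M]$, define the *face*

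$$F_S=\{x:\ x_i=\infty\text{ if and only if }i\in S\}.$$

Each face is absorbing. The chain on $F_S$ is irreducible and aperiodic: its finite queues can be emptied by successes without arrivals, and from there any state of $F_S$ can be reached in one slot. The original chain is the one on $F_\emptyset$.

Call $S$ *ergodic* if the chain on $F_S$ is positive recurrent, and denote its stationary distribution by $\pi_S$. If $S$ is also non-empty, each saturated node has throughput

$$r(S)=\frac{\pi_S(u_N)}{\pi_S(\ell_N)}.$$

Write $r_m=r([m])$. The face $F_{[M]}$ is a single point, so $r_M=\Theta_{sat,M}/M$.

### 3.2 The Test

**Definition 3.1.** Node $m$ *passes* if $[m]$ is ergodic and $\lambda_m<r_m$. Let $k$ be the largest index that does not pass, with $k=0$ if all nodes pass. There is a *critical tie* if $k\ge2$ and $\lambda_{k-1}=\lambda_k=r_k$.

**Theorem 3.1.** *The set $[k]$ is ergodic. Hence, if $k\ge1$, then $r_k$ is defined and $\lambda_k\ge r_k$. Moreover:*

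*(a) The chain $\{Q(t)\}$ is geometrically ergodic if and only if $k=0$.*

*(b) If $k\ge1$ and there is no critical tie, the chain is not positive recurrent. From every initial state, almost surely,*

$$\lim_{t\to\infty}\frac{Q_i(t)}{T(t)}=(\lambda_i-r_k)^+,\qquad 1\le i\le M.\tag{3}$$

*In this case Node $i$ has throughput $\min(\lambda_i,r_k)$, and the chain is transient if $\lambda_1>r_k$.*

*Proof:* See Appendix A. ∎

**Remarks 3.1.** One checks $\lambda_M<r_M$, then $\lambda_{M-1}<r_{M-1}$, and so on. Each success guarantees that the next threshold exists. For distinct arrival rates there is no critical tie, so positive recurrence is equivalent to these $M$ strict inequalities, with no exception on the boundary. In general, $r_m$ depends on the stationary distribution of an $(M-m)$-dimensional chain, and we do not claim a closed form for it.

### 3.3 Explicit Conditions

**Corollary 3.1.** *Let $\omega_1>0$, and let $\omega_2,\dots,\omega_M$ be real.*

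*(i) Suppose that $0\le\omega_2\le\dots\le\omega_M$ and $b_n\le\omega_1+\dots+\omega_n$ for all $n$. Then $\sum_i\omega_i\lambda_i<1$ is sufficient for geometric ergodicity.*

*(ii) Suppose that $\omega_2\ge\dots\ge\omega_M$ and $b_n\ge\omega_1+\dots+\omega_n$ for all $n$. Then $\sum_i\omega_i\lambda_i<1$ is necessary for geometric ergodicity.*

*(iii) If $\lambda_1=\dots=\lambda_{M-1}$, the chain is geometrically ergodic if and only if*

$$b_M\lambda_M<1\quad\text{and}\quad b_{M-1}\lambda_1+(b_M-b_{M-1})\lambda_M<1.$$

*Proof:* See Appendix B. ∎

**Remarks 3.2.** Taking every $\omega_i=1/\min_n\Theta_{sat,n}$ in (i) recovers (1), with a stronger conclusion.

Part (iii) covers every two-node cell. Take $\sigma=1$, $T_s=T_c=0$, $\beta_1=1/10$ and $\beta_2=1/2$, so that $b_1=10$ and $b_2=4$. The rates $(0.2,0.2)$ give a geometrically ergodic chain, although their sum is four times the bound in (1). The smaller rates $(0.2,0.1)$ give $r_1=0.16$, and hence a transient chain.

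## 4. The Equal Arrival Rate Case

Let $\lambda_i=\lambda$ for all $i$. The load $M\lambda=\Theta_{sat,M}$ is then a critical tie. Let $L$ be the length of a slot in which all $M$ nodes are non-empty, and define

$$\Phi_M=\frac{M(M-2)}{\Theta_{sat,M}}-\frac{(M-1)^2}{\Theta_{sat,M-1}}+L_{succ}-\frac{\mathsf E(L^2)}{2\,\mathsf E(L)}.\tag{4}$$

We assume $T_c\le T_s$, which holds in both access modes described in [1].

**Theorem 4.1.** *Let $\lambda_i=\lambda$ for all $i$, and let $T_c\le T_s$.*

*(a) If $M\lambda<\Theta_{sat,M}$, the chain is geometrically ergodic. If $M\lambda>\Theta_{sat,M}$, it is transient.*

*(b) If $M\lambda=\Theta_{sat,M}$, the chain is positive recurrent if and only if $\Phi_M>0$.*

*Proof:* See Appendices C and D. ∎

**Remarks 4.1.** The criterion involves only $\beta_{M-1}$ and $\beta_M$ among the attempt probabilities. The last two terms of (4) add up to a number in $(0,L_{succ})$, and $L_{succ}\le1/\Theta_{sat,n}$ for every $n$. Hence $\Phi_2<0$, and $\Phi_M<0$ whenever $\Theta_{sat,M-1}\le\Theta_{sat,M}$. For $M\ge3$, however, $\Phi_M>0$ as soon as

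$$\frac{\Theta_{sat,M-1}}{\Theta_{sat,M}}\ge1+\frac1{M(M-2)}.$$

For example, a cell of 20 nodes is positive recurrent at its saturation throughput if $\Theta_{sat,19}$ exceeds $\Theta_{sat,20}$ by $0.3\%$. By Theorem 3.1(a), the chain is never geometrically ergodic at this load.

**Remarks 4.2.** The choice $\sigma=1$, $T_s=T_c=0$, $\beta_n=\beta$ gives symmetric slotted ALOHA with Poisson arrivals. At the critical rate $\lambda=\beta(1-\beta)^{M-1}$, this system is positive recurrent if and only if

$$(M-1)\beta+\lambda/2>1.$$

This holds, for instance, for $M=3$, $\beta=1/2$ and $\lambda=1/8$.

## 5. Conclusion

We replaced condition (1) by an exact test for geometric ergodicity of the SDAR chain, without any monotonicity assumption. The test also decides positive recurrence outside critical ties. For equal arrival rates and $T_c\le T_s$, the remaining load is decided by the sign of $\Phi_M$. Positive recurrence at a critical tie remains open when the rates are not all equal. Like the theorem of [1], these results concern the SDAR model and not the full backoff mechanism of the standard.

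## Appendix A. Proof of Theorem 3.1

In all appendices, $c$ and $C$ denote positive constants that may change from line to line. We use the following standard criteria ([12, Chapter 2], [14, Chapter 15]).

**Theorem A.1.** *Consider an irreducible aperiodic chain on a countable set, with kernel $P$.*

*(1) It is positive recurrent if some function $G$, bounded below, has $PG<\infty$ everywhere and $PG-G\le-c$ outside a finite set.*

*(2) It is geometrically ergodic if and only if the return time to a given state has a finite exponential moment. This holds if $PG\le(1-c)G+C\mathbf 1_W$ for some finite function $G\ge1$ and some finite set $W$.*

### A.1 Invariant Distributions on the Faces

Regard $\bar{\mathbb N}$ as the one-point compactification of $\mathbb N$. Then $\bar{\mathbb N}^M$ is compact and metrizable, and each set $\{x_i=0\}$ is open and closed. Hence $N$ and the $d_i$ are continuous, and $P$ maps continuous functions to continuous functions. The faces are absorbing and partition the space. Therefore *every invariant probability measure is a mixture of the $\pi_S$ with $S$ ergodic*.

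Put $\Xi_i(t)=\sum_{j=1}^t\xi_i(j)$, which is also defined for saturated nodes, and put $\mu_t=t^{-1}\sum_{j<t}\delta_{Q(j)}$. By the martingale strong law, almost surely,

$$\Xi_i(t)/t-\mu_t(d_i)\to0,\qquad T(t)/t-\mu_t(\ell_N)\to0.\tag{5}$$

**Lemma A.1.** *Let $S$ be ergodic. Then $\pi_S(d_j)=0$ for $j\notin S$. If $S\neq\emptyset$, then $\lambda_j<r(S)$ for $j\notin S$, and $\pi_S(d_i)=\pi_S(\ell_N)(\lambda_i-r(S))$ for $i\in S$.*

*Proof.* Let $j\notin S$. By (5) and the ergodic theorem, $Q_j(t)/t\to\pi_S(d_j)$. Recurrence forces this limit to be zero. Thus

$$\lambda_j\pi_S(\ell_N)=\pi_S(u_N\mathbf 1_{\{x_j>0\}}).\tag{6}$$

If $S\ne\emptyset$, then $u_N>0$ on $F_S$. Since $\pi_S(x_j=0)>0$, the right side of (6) is less than $\pi_S(u_N)$. The last claim follows from (2). ∎

For $K>0$, define $f(x)=\sum_{i>k}K^ix_i$ and $g=\sum_{i>k}K^id_i$.

**Lemma A.2.** *For $K$ large, every ergodic $S$ satisfies $\pi_S(g)=0$ if $S\subseteq[k]$, and $\pi_S(g)<0$ otherwise.*

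*Proof.* The first case follows from Lemma A.1. In the second case, let $m=\max S>k$. If $S=[m]$, then $\lambda_m<r(S)$ because Node $m$ passes. Otherwise some $j<m$ lies outside $S$, and $\lambda_m\le\lambda_j<r(S)$.

Either way, $\pi_S(d_m)<0$, while $\pi_S(d_i)=0$ for $i>m$. So $\pi_S(g)$ is a polynomial in $K$ with negative leading coefficient. There are finitely many sets $S$, so one $K$ works for all of them. ∎

Fix such a $K$. Let $o_k$ be the state of $F_{[k]}$ whose finite coordinates are all zero.

**Lemma A.3.** *The set $[k]$ is ergodic, and the return time to $o_k$ has a finite exponential moment.*

*Proof.* This is trivial for $k=M$, so let $k<M$. The set $E=\{x_1=\dots=x_k=\infty\}$ is compact, and the points of $F_{[k]}$ are isolated in it. Thus $E'=E\setminus F_{[k]}$ is compact and absorbing. By Lemma A.2, every invariant probability measure $\mu$ on $E'$ has $\mu(g)<0$.

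Put $g_n=\sum_{t<n}P^tg$. For some $n$, we have $g_n<0$ on all of $E'$. Otherwise, choose for each $n$ a point $x^{(n)}\in E'$ with $g_n(x^{(n)})\ge0$. A weak limit point of $n^{-1}\sum_{t<n}P^t(x^{(n)},\cdot)$ would be an invariant probability measure on $E'$ with $\mu(g)\ge0$.

Fix such an $n$. By continuity, $g_n\le-2\epsilon$ on $E'$ for some $\epsilon>0$. The set $W=\{x\in E:g_n(x)\ge-\epsilon\}$ is a compact subset of the discrete set $F_{[k]}$, so it is finite. For $x\in F_{[k]}\setminus W$,

$$\mathsf E_x\big(f(Q(n))-f(x)\big)=g_n(x)<-\epsilon.$$

These increments have exponential moments bounded uniformly in $x$. Hence, for small $\eta>0$,

$$P^ne^{\eta f}\le(1-\eta\epsilon/2)\,e^{\eta f}+C\mathbf 1_W\quad\text{on }F_{[k]}.$$

Apply Theorem A.1(2) to $P^n$. The return time under $P$ is at most $n$ times the return time of the chain observed every $n$ slots. ∎

**Lemma A.4.** *Start from any state with $x_i<\infty$ for all $i>k$. Almost surely, every limit point of $(\mu_t)$ is a mixture of the $\pi_S$ with $S\subseteq[k]$ ergodic.*

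*Proof.* The martingale strong law gives $\mu_t(P\varphi-\varphi)\to0$ for all $\varphi$ in a countable dense set of continuous functions. So every limit point $\mu$ is invariant. Since $f\ge0$, (5) gives $\mu(g)\ge0$. Now apply Lemma A.2. ∎

### A.2 Proof of Part (a)

Lemma A.3 shows that $[k]$ is ergodic, and that $k=0$ implies geometric ergodicity.

Let $k\ge1$, and start from the empty state. With probability at least $c^n$, the first $n$ slots are idle, and each brings one packet to every node in $[k]$ and none to the others. From the resulting state, the chain can be given the same increments as the chain on $F_{[k]}$ started at $o_k$, until a queue in $[k]$ empties.

In the chain on $F_{[k]}$, we have $\Xi_i(t)/t\to\pi_{[k]}(d_i)\ge0$ for $i\le k$. Thus, for each fixed $a>0$,

$$\mathsf P\big(\Xi_i(t)>-n\text{ for all }i\le k,\ t\le an\big)\to1\qquad(n\to\infty).$$

So, for large $n$, the return time to the empty state exceeds $an$ with probability at least $c^n/2$. Since $a$ is arbitrary, this return time has no exponential moment.

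### A.3 Proof of Part (b)

**Lemma A.5.** *Let $S\subsetneq S'$. Suppose that, in the chain on $F_{S'}$, almost surely $\Xi_i(t)\to\infty$ for all $i\in S'\setminus S$. Then $S$ is not ergodic.*

*Proof.* Replace the initial coordinates in $S'\setminus S$ by a large integer $n$. With positive probability, $\Xi_i(t)>-n$ for all $t$ and all these $i$. On that event the two chains can share their increments forever, and the chain on $F_S$ tends to infinity. ∎

**Lemma A.6.** *If $k\ge1$ and $\lambda_k=r_k$, then $[k-1]$ is not ergodic.*

*Proof.* Cut the chain on $F_{[k]}$ into independent cycles at its visits to $o_k$. Let $\tau$ be the length of a cycle, and let $X$ be the increment of $\Xi_k$ over it. The Cauchy–Schwarz inequality gives

$$\mathsf E(|X|;\tau\ge y)\le C\sum_{t\ge1}\mathsf P(\tau\ge\max(t,y))^{1/2},$$

which decays exponentially in $y$ by Lemma A.3. Also $\mathsf E X=\mathsf E(\tau)\,\pi_{[k]}(d_k)=0$, and $\mathsf P(\tau=1,X=1)>0$.

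Now let queue $k$ hold a finite number $y$ of packets. It cannot empty during a cycle with $\tau<y$, so the chain on $F_{[k-1]}$ reproduces such a cycle exactly. Using successive cycles $(\tau_j,X_j)$, define

$$Y_0=y,\qquad Y_{j+1}=(Y_j+X_{j+1})\mathbf 1_{\{\tau_{j+1}<Y_j\}}.$$

Let $\psi(y)=y-\sqrt y$. By convexity, with a strict gain on the event $\{\tau=1,X=1\}$,

$$\mathsf E\big(\psi(Y_1)-\psi(y)\big)\ge-\mathsf E(|X|;\tau\ge y)+cy^{-3/2}-y\,\mathsf P(\tau\ge y)\ge0$$

for all $y$ above some $y_0\ge1$. Moreover, $\mathsf E|\psi(Y_1)-\psi(y)|\le C$ uniformly in $y$.

Start at $y>y_0$, and let $\zeta=\min\{j:Y_j\le y_0\}$. If $\mathsf E\zeta$ were finite, optional stopping would give $\psi(y)\le\mathsf E\psi(Y_\zeta)\le\psi(y_0)$, which is false. Queue $k$ needs at least $\zeta-1$ slots to empty, so its mean emptying time is infinite. ∎

Assume that $k\ge1$ and that there is no critical tie. We show that no proper subset of $[k]$ is ergodic.

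If $\lambda_k>r_k$, then $\pi_{[k]}(d_i)>0$ for all $i\le k$. Lemma A.5 with $S'=[k]$ gives the claim.

If $\lambda_k=r_k$, the absence of a tie gives $\pi_{[k]}(d_i)>0$ for all $i<k$. By Lemma A.6, $[k-1]$ is not ergodic. For the chain on $F_{[k-1]}$, limit points of $(\mu_t)$ charge only faces $F_S$ with $S\supseteq[k-1]$. So Lemma A.4 gives $\mu_t\to\pi_{[k]}$ for that chain. By (5), $\Xi_i(t)\to\infty$ for all $i<k$, both on $F_{[k-1]}$ and on $F_{[k]}$. For any $S\subsetneq[k]$ other than $[k-1]$, Lemma A.5 now applies with $S'=S\cup[k-1]$.

In particular, $\emptyset$ is not ergodic. Lemma A.4 also shows that $\mu_t\to\pi_{[k]}$ almost surely for the original chain. Equation (3) follows from (5) and Lemma A.1. The throughputs follow because Node $i$ receives packets at rate $\lambda_i$. ∎

## Appendix B. Proof of Corollary 3.1

Let $[m]$ be ergodic, with $m\ge1$. On $F_{[m]}$, Node 1 is non-empty and $\ell_N=b_Nu_N$. By (6) and the definition of $r_m$,

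$$\frac{\pi_{[m]}(u_N\mathbf 1_{\{x_i>0\}})}{\pi_{[m]}(\ell_N)}=\begin{cases}r_m,&i\le m,\\ \lambda_i,&i>m.\end{cases}$$

(i) Suppose that $k\ge1$. The hypotheses give $b_{N(x)}\le\sum_i\omega_i\mathbf 1_{\{x_i>0\}}$ on $F_{[k]}$. Multiplying by $u_N$ and integrating gives

$$1\le r_k\sum_{i\le k}\omega_i+\sum_{i>k}\omega_i\lambda_i\le\sum_i\omega_i\lambda_i.$$

(ii) Suppose that $k=0$. The reverse pointwise inequality holds on $F_{[1]}$. Hence $1\ge\omega_1r_1+\sum_{i>1}\omega_i\lambda_i>\sum_i\omega_i\lambda_i$.

(iii) Node $M$ passes exactly when $b_M\lambda_M<1$, and then $[M-1]$ is ergodic. On $F_{[M-1]}$ we have $b_N=b_{M-1}+(b_M-b_{M-1})\mathbf 1_{\{x_M>0\}}$. Therefore

$$1=b_{M-1}r_{M-1}+(b_M-b_{M-1})\lambda_M,$$

and the second inequality says that Node $M-1$ passes. If both nodes pass and $k\ge1$, Lemma A.1 gives $\lambda_k=\lambda_{k+1}<r_k$, contradicting Theorem 3.1. ∎

## Appendix C. Preliminaries for the Critical Load

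In this appendix, $\lambda_i=\lambda=u_M/\ell_M$ for all $i$, and $T_c\le T_s$. For $1\le m\le M$, the *$m$-queue chain* is the chain on $\mathbb N^m$ obtained by saturating $M-m$ nodes. Let $s(x)$ be the sum of its coordinates and $Z(x)$ the number of zero coordinates. Write $\partial=\{Z\ge1\}$, and define

$$\Delta G(x)=\mathsf E_x\big(G(x+\xi)-G(x)\big),\qquad \Gamma G(x)=\mathsf E_x\big((G(x+\xi)-G(x))^2\big).$$

Note that $s$ falls by at most one in a slot.

### C.1 Drift and Covariance

Put $v(z)=u_{M-z}$ and $h(z)=u_{M-z}-\lambda\ell_{M-z}$. Equation (2) becomes

$$d_i(x)=v(Z)\mathbf 1_{\{x_i=0\}}-h(Z),\qquad h(0)=0,\qquad h(1)=\kappa v(1),\tag{7}$$

where $\kappa=1-b_{M-1}/b_M$.

On $\{Z=0\}$, write $\xi_i=(A_i-\lambda L)+(\lambda L-D_i)$, where $A_i$ and $D_i$ count arrivals and departures. Given the outcome of the contention, the first terms are independent and centred. So the covariance matrix $\Sigma$ of $\xi$ has entries

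$$\Sigma_{ij}=u_M(2\delta_{ij}-\chi),\qquad \chi=\lambda\Big(2L_{succ}-\frac{\mathsf E(L^2)}{\ell_M}\Big).$$

Since $L\le L_{succ}$, we have $\chi>0$. The first terms alone contribute $u_MI$, so $\Sigma$ is positive definite and $M\chi\le1$. Hence

$$\theta_*:=\frac{2-M\chi}{2-\chi}\in(0,1).$$

Using $M-\theta_*=2(M-1)/(2-\chi)$ and $\lambda b_M=1$, we obtain

$$\Phi_M=b_M(1-\chi/2)\big(\kappa(M-\theta_*)-1\big).\tag{8}$$

For $\theta\in(0,1)$, define $V_\theta(x)=s^2-\theta\sum_ix_i^2$ on $\mathbb N^M$. Then $V_\theta\ge(1-\theta)s^2$, and (7) gives

$$\Delta V_\theta=2s\,g_\theta(Z)+e_\theta(Z),\qquad g_\theta(z)=zv(z)-(M-\theta)h(z).\tag{9}$$

Here $e_\theta(Z)=\mathsf E_xV_\theta(\xi)$ is bounded, and

$$g_\theta(0)=0,\qquad g_\theta(1)=v(1)\big(1-\kappa(M-\theta)\big),\qquad e_\theta(0)=Mu_M(2-\chi)(\theta_*-\theta).\tag{10}$$

Equations (8)–(10) identify the threshold. The difficulty is that $g_\theta(z)$ can have either sign for $z\ge2$. The next three lemmas handle those states. We write $\mathcal L=\frac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j$, with the sum taken over the finite coordinates.

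### C.2 Invariant Measures with Finite Boundary Mass

Call a non-zero invariant measure $\nu$ of the $m$-queue chain *admissible* if $\nu(\partial)<\infty$. Its total mass may be infinite. By irreducibility, every state has positive and finite mass.

**Lemma C.1.** *If $m\ge2$ and $\nu$ is admissible, then $\nu(s\le R)=o(R)$ as $R\to\infty$.*

*Proof.* For $j\ge1$, the chain moves from $\{x_1\le j\}$ into $\{x_1\le j-1\}$ with probability at least $c$. Invariance gives $\nu(x_1\le j)\le c^{-j}\nu(\partial)<\infty$. So, for integer $R$, the function $\varphi=((R-x_1)^+)^2$ is integrable and $\nu(\Delta\varphi)=0$. By (7) and convexity, with a gain of 1 when $x_1<R$ and $\xi_1=1$,

$$\Delta\varphi\ge c\mathbf 1_{\{x_1<R\}}-CR\,\mathbf 1_\partial.$$

Therefore $\nu(x_1<R)\le CR$.

The measures $\nu_R(\cdot)=R^{-1}\nu(R\,\cdot)$ on $\mathbb R^m$ thus give mass at most $C(\rho+1/R)$ to the ball of radius $\rho$ about the origin. Let $\nu_\infty$ be any vague limit point. It is carried by the orthant and has no atom at the origin. It suffices to prove that $\nu_\infty=0$.

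Take $F\in C_c^\infty(\mathbb R^m\setminus\{0\})$, and put $F_R(x)=RF(x/R)$. Then $\nu(\Delta F_R)=0$, and $\Delta F_R$ vanishes unless $s\le CR$. On $\{Z=0\}$, Taylor's formula gives

$$\Delta F_R(x)=R^{-1}(\mathcal LF)(x/R)+O(R^{-2}).$$

On $\partial$, both $\Delta F_R$ and $R^{-1}(\mathcal LF)(x/R)$ are uniformly bounded and tend to zero pointwise. Since $\nu(\partial)<\infty$, we conclude that $\nu_\infty(\mathcal LF)=0$.

After a linear change of coordinates, $\mathcal L$ is the Laplacian. Weyl's lemma states that a distribution with zero Laplacian on an open set is a harmonic function there. So $\nu_\infty$ has a real analytic density on $\mathbb R^m\setminus\{0\}$. This set is connected because $m\ge2$. The density vanishes outside the orthant, and hence everywhere. ∎

**Lemma C.2.** *Let $\nu$ be admissible. Assume either that $p=1$ and $m\ge2$, or that $p=2$ and $\nu$ is finite. Let $G\ge cs^p-C$ and $\Gamma G\le C(1+s)^{2p-2}$.*

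*(i) If $\Delta G\ge-C\mathbf 1_\partial$, then $\nu(\Delta G)\le0$.*

*(ii) The drift $\Delta G$ cannot be both non-negative outside a finite set and positive at infinitely many states.*

*Proof.* (i) We may assume that $G\ge0$. Choose a smooth non-decreasing function $\psi$ with $\psi(y)=y$ on $[0,1]$ and $\psi$ constant on $[2,\infty)$. The function $G_R=R\psi(G/R)$ is constant outside a finite set, so $\nu(\Delta G_R)=0$. Taylor's formula gives

$$\Delta G_R\ge\psi'(G/R)\,\Delta G-\frac CR(1+s)^{2p-2}\mathbf 1_{\{s\le CR^{1/p}\}}.$$

The integral of the last term tends to zero as $R\to\infty$. This follows from Lemma C.1 if $p=1$, and from dominated convergence if $p=2$. Fatou's lemma now gives $\nu(\Delta G)\le0$.

(ii) Suppose otherwise, and let $R_0$ exceed the values of $G$ on the finite set. Then $(G-R_0)^+$ has non-negative drift everywhere and positive drift somewhere. This contradicts (i). ∎

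### C.3 A Bounded Correction Term

**Lemma C.3.** *Let $2\le m\le M$, and let $g:\{0,\dots,m\}\to\mathbb R$ satisfy $g(0)=0$. Suppose that $\nu(g(Z))<0$ for every admissible measure $\nu$ of every $j$-queue chain with $1\le j<m$. Then there are $\epsilon>0$ and a bounded function $w$ on $\mathbb N^m$ such that, outside a finite set,*

$$\Delta w\le-g(Z)-\epsilon\mathbf 1_\partial-\epsilon\,\Gamma w.\tag{11}$$

*Proof.* Put $g^{(n)}=g(Z)+n^{-1}\mathbf 1_\partial$, and define

$$w_n(x)=\sup_\tau\mathsf E_x\sum_{t<\tau}g^{(n)}(Q(t))\ \ge0.$$

The supremum is over bounded stopping times that do not exceed the hitting time of $\{s\le n\}$. We claim that some $w_n$ is bounded.

If not, choose for each $n$ an initial state and a time $\tau_n$ for which the expectation exceeds $n$. Let $\alpha_n$ be the mean number of visits to $\partial$ before $\tau_n$. Since $|g^{(n)}|\le C\mathbf 1_\partial$, we have $\alpha_n\to\infty$. The measures $\nu_n=\alpha_n^{-1}\mathsf E\sum_{t<\tau_n}\delta_{Q(t)}$ satisfy

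$$\nu_n(\partial)=1,\qquad \nu_n(g(Z))>-1/n,\qquad \nu_n(s\le n)=0,\qquad \|\nu_nP-\nu_n\|_1\le2/\alpha_n.$$

The sets $X_j=\{x\in\bar{\mathbb N}^m:\min_ix_i\le j\}$ are compact and open. As in Lemma C.1,

$$c\,\nu_n(X_j)\le\nu_nP(X_{j-1})\le\nu_n(X_{j-1})+2/\alpha_n\qquad(j\ge1).$$

So $\nu_n(X_j)$ is bounded in $n$ for each $j$. Along a subsequence, $\nu_n$ converges weakly on every $X_j$ to a measure $\nu$ on $\bigcup_jX_j$.

If $\varphi$ is continuous and supported in $X_j$, then $P\varphi$ is continuous and supported in $X_{j+1}$. Hence $\nu$ is invariant. It also satisfies $\nu(X_0)=1$, $\nu(g(Z))\ge0$ and $\nu(\mathbb N^m)=0$. Each non-zero restriction of $\nu$ to a face is therefore an admissible measure of a smaller chain, and there is at least one such restriction. The hypothesis gives $\nu(g(Z))<0$. This contradiction proves the claim.

Fix $n$ with $w_n$ bounded. From a state with $s>n$, one may take one step and then stop optimally within a given horizon. Letting the horizon grow gives $w_n\ge g^{(n)}+Pw_n$ there. Put $w=w_n-\eta w_n^2$, so that

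$$\Delta w=(1-2\eta w_n)\Delta w_n-\eta\,\Gamma w_n.$$

Choose $\eta>0$ with $2\eta\|w_n\|_\infty\le1$ and $2\eta\|w_n\|_\infty\|g^{(n)}\|_\infty\le1/(2n)$. Then $\Gamma w\le\Gamma w_n$, and (11) holds with $\epsilon=\min(\eta,1/(2n))$. ∎

For a function $\varphi$ of polynomial growth, the Cauchy–Schwarz inequality gives

$$|\Delta(\varphi w)-\varphi\Delta w-w\Delta\varphi|\le\sqrt{\Gamma\varphi\,\Gamma w}.\tag{12}$$

Wherever $\varphi>0$ and (11) holds, it follows that

$$\Delta(\varphi w)\le-\varphi\,\big(g(Z)+\epsilon\mathbf 1_\partial\big)+\|w\|_\infty|\Delta\varphi|+\frac{\Gamma\varphi}{4\epsilon\varphi}.\tag{13}$$

In particular, for large $s$,

$$\Delta(sw)\le-s\,g(Z)-(\epsilon s-C)\mathbf 1_\partial+C/s.\tag{14}$$

## Appendix D. Proof of Theorem 4.1

If $M\lambda<\Theta_{sat,M}$, apply Corollary 3.1(iii). If $M\lambda>\Theta_{sat,M}$, apply Theorem 3.1(b) with $k=M$. This proves (a). For (b), recall from (8) that $\Phi_M$ has the sign of $\kappa(M-\theta_*)-1$.

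### D.1 The Case $\Phi_M>0$

Choose $\theta\in(\theta_*,1)$ with $\kappa(M-\theta)>1$. By (10), $g_\theta(1)<0$ and $e_\theta(0)<0$. We verify the hypothesis of Lemma C.3 for $m=M$ and $g=g_\theta$.

For $j=1$, it holds because $g_\theta(1)<0$. For $2\le j\le M-1$, Lemma C.2(i) with $G=s$ gives

$$0<\nu(Zv(Z))\le j\,\nu(h(Z)).$$

Hence $\nu(g_\theta(Z))\le(j-M+\theta)\,\nu(h(Z))<0$.

Let $w$ be the resulting function. By (9) and (14), for large $s$,

$$\Delta(V_\theta+2sw)\le e_\theta(Z)-2(\epsilon s-C)\mathbf 1_\partial+C/s\le e_\theta(0)/2<0.$$

The function $V_\theta+2sw$ is bounded below, so Theorem A.1(1) gives positive recurrence.

### D.2 The Smaller Chains When $\Phi_M\le0$

Now $\kappa m<1$ for every $m\le M-1$. We show by induction that the $m$-queue chain has no admissible measure for $2\le m\le M-1$.

Take $g(z)=mh(z)-zv(z)$. Then $\Delta s=-g(Z)$, and $g(1)=v(1)(m\kappa-1)<0$. By the induction hypothesis, only $j=1$ has to be checked in Lemma C.3, so that lemma applies. It gives a bounded $w$ with $\Delta(s-w)\ge\epsilon\mathbf 1_\partial$ outside a finite set. Lemma C.2(ii) with $p=1$ then excludes an admissible measure.

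Consequently, *Lemma C.3 applies with $m=M$ to every $g$ with $g(0)=0$ and $g(1)<0$.*

A stationary distribution of the $M$-queue chain would be a finite admissible measure. By Lemma C.2(ii), it therefore remains to construct a function $G$ with

$$G\ge cs^2-C,\qquad \Gamma G\le C(1+s)^2,\qquad \Delta G>0\ \text{ for large }s.\tag{15}$$

### D.3 The Case $\Phi_M<0$

Choose $\theta\in(0,\theta_*)$ with $\kappa(M-\theta)<1$. Then $g_\theta(1)>0$ and $e_\theta(0)>0$. Apply Lemma C.3 to $g=-g_\theta$, and put $G=V_\theta-2sw$. By (9) and (14), for large $s$,

$$\Delta G\ge e_\theta(Z)+2(\epsilon s-C)\mathbf 1_\partial-C/s>0.$$

The other two conditions in (15) hold because $w$ is bounded.

### D.4 The Case $\Phi_M=0$

Here $\kappa=1/(M-\theta_*)$, and $M\ge3$ because $\Phi_2<0$. Write $V=V_{\theta_*}$. By (9) and (10), $\Delta V$ is zero on $\{Z=0\}$, is $O(1)$ on $\{Z=1\}$, and is $O(s)$ on $\{Z\ge2\}$. We make the drift positive by adding two terms of lower order.

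*Step 1: functions attached to sets of queues.* Let $\eta=(1-\theta_*)/2$. For $B\subset[M]$ with $2\le|B|\le M-1$, define

$$q_B(x)=\Big(\sum_{i\in B}x_i\Big)^2+\eta\sum_{i\in B}x_i^2.$$

Work in the coordinates of $B$. Write $q_B(x)=x^\top Hx$, and let $\Sigma_B$ be the corresponding block of $\Sigma$. Then

$$\mathcal Lq_B^{a/2}=\frac a2\,q_B^{a/2-1}\Big(\operatorname{tr}(H\Sigma_B)-(2-a)\frac{x^\top H\Sigma_BHx}{x^\top Hx}\Big).$$

The quotient is at most the largest eigenvalue of $H^{1/2}\Sigma_BH^{1/2}$. This matrix is positive definite of order at least two, so that eigenvalue is smaller than its trace. We can therefore fix $a\in(0,1)$, close to 1, such that the bracket is at least $c$ for every $B$.

For $K\ge1$, put

$$f_B(x)=q_B(x+K\mathbf 1)^{a/2},\qquad y_B=\sum_{i\in B}(x_i+K),\qquad y=\min_By_B\ge2K.$$

Until $K$ is fixed, constants do not depend on it. Derivatives of $f_B$ of order $j$ are $O(y_B^{a-j})$. The same bound holds along a jump, because $y_B$ falls by at most one.

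Suppose that $Z=1$ and $x_i=0$. By (7), the mean jump is $v(1)(\mathbf e_i-\kappa\mathbf 1)$, where $\mathbf e_i$ is the $i$th unit vector. If $i\in B$, then

$$\tfrac12\nabla q_B(x+K\mathbf 1)\cdot(\mathbf e_i-\kappa\mathbf 1)\ge\big(1-\kappa(|B|+\eta)\big)y_B\ge cy_B,$$

because $|B|+\eta<M-\theta_*$. For large $K$, Taylor's formula now gives:

- $\Delta f_B\ge cy_B^{a-2}$ if $Z=0$;
- $\Delta f_B\ge cy_B^{a-1}$ if $Z=1$ and the empty queue belongs to $B$;
- $\Delta f_B\ge-Cy_B^{a-1}$ at every state.

Put $f=\sum_B\Lambda^{|B|}f_B$, and again let $Z=1$ with $x_i=0$. If $i\notin B$ and $|B|\le M-2$, then $y_{B\cup\{i\}}\le2y_B$. So, for a large $\Lambda$ independent of $K$, the drift of the term for $B\cup\{i\}$ outweighs any negative drift of the term for $B$. The sets left unmatched are the pairs containing $i$, one of which has $y_B=y$, and the set $[M]\setminus\{i\}$, which has $y_B\ge s$. Thus there are constants $c_1,C_1>0$ such that

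$$\Delta f\ge\begin{cases}c_1y^{a-2},&Z=0,\\ c_1y^{a-1}-C_1s^{a-1},&Z=1,\\ -C_1y^{a-1},&Z\ge2.\end{cases}$$

*Step 2: positive drift when several queues are empty.* Apply Lemma C.3 with $g(1)=-c_1/(2M^2)$ and $g(z)=C_1+2$ for $z\ge2$. The resulting $w$ and $\epsilon$ do not depend on $K$. Let $\varphi=\sum_{|B|=2}y_B^{a-1}$. Then

$$y^{a-1}\le\varphi\le M^2y^{a-1},\qquad |\Delta\varphi|+\frac{\Gamma\varphi}{\varphi}\le Cy^{a-3}+Cy^{a-2}\mathbf 1_\partial.$$

Put $W=f-\varphi w$. By (13), we can fix $K$ so large that, outside a finite set,

$$\Delta W\ge\begin{cases}cy^{a-2},&Z=0,\\ -Cs^{a-1},&Z=1,\\ y^{a-1}=(2K)^{a-1},&Z\ge2.\end{cases}$$

We also have $|W|\le C(1+s)^a$ and $\Gamma W\le Cy^{2a-2}$. The product estimate (12), applied to $s$ and $W$, gives

$$\Delta(sW)\ge s\Delta W-Cs^a\mathbf 1_\partial-Cy^{a-1}.$$

The expression $csy^{a-2}-Cy^{a-1}$ can be negative only if $y>cs/C$, and it is then at least $-C's^{a-1}$. Hence, for large $s$,

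$$\Delta(sW)\ge\begin{cases}-Cs^{a-1},&Z=0,\\ -Cs^a,&Z=1,\\ cs,&Z\ge2.\end{cases}\tag{16}$$

*Step 3: positive drift at the other states.* Let $U=-V^{(1+a)/2}-\delta s^{1+a}$, with $\delta>0$. This function is homogeneous of degree $1+a$, and it is smooth near every non-zero point of the orthant.

We have $\mathcal LV=e_{\theta_*}(0)=0$. Also $|\nabla V|\ge cs$, because $x\cdot\nabla V=2V$. Therefore

$$-\mathcal LV^{(1+a)/2}=\frac{1-a^2}{8}\,V^{(a-3)/2}\,\nabla V^\top\Sigma\nabla V\ge cs^{a-1}.$$

Fix $\delta$ so small that $\mathcal LU\ge cs^{a-1}$.

On $\{Z=1\}$, the derivative of $V$ along the mean jump is $2sg_{\theta_*}(1)=0$. The derivative of $s$ along it is $v(1)(1-\kappa M)<0$. So Taylor's formula gives, for large $s$,

$$\Delta U\ge\begin{cases}cs^{a-1},&Z=0,\\ cs^a,&Z=1,\\ -Cs^a,&Z\ge2.\end{cases}\tag{17}$$

*Step 4: combining the terms.* Put $G=V+\Lambda_1sW+\Lambda_2U$. By (16), we can choose $\Lambda_1$ so that $\Delta(V+\Lambda_1sW)\ge s$ on $\{Z\ge2\}$ for large $s$. By (16) and (17), we can then choose $\Lambda_2$ so that $\Delta G>0$ on $\{Z\le1\}$ for large $s$. On $\{Z\ge2\}$, we have $\Delta G\ge s-C\Lambda_2s^a$, which is also positive for large $s$.

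Finally, $G=V+O((1+s)^{1+a})$ and $\Gamma G\le C(1+s)^2$. Thus (15) holds, and the chain is not positive recurrent. ∎
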